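\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hcap}{\operatorname{hcap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spec}{\operatorname{sp}}
\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Recovering the correlation from $L^2$-approximation errors under restricted information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hedger approximates a constant claim using $N$ exchangeable assets, and observes their common factor but not their prices. We ask whether the minimal errors $v_1,v_2,\dots$ determine the market. We assume that the terminal mean-variance tradeoff is non-random and that the correlation with the factor is a function of the running tradeoff, bounded away from $0$ and $1$. The problem then reduces to the chordal Loewner equation. The errors determine the time-ordered path of the correlation if its Fisher transform is locally H\"older of order $1/2$ with constant less than $\sqrt2$, and this constant is sharp. In a bounded Lipschitz class, the exact values of the first $n$ errors determine the path up to $O(n^{-1}\log^{5/3}n)$, which is optimal apart from the logarithm.
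\end{abstract}

\section{Introduction}

Let the price of an asset be a continuous semimartingale with respect to a filtration $\mathcal F=(\mathcal F_t)_{t\le T}$, with decomposition and mean-variance tradeoff
$$
S_t=S_0+M_t+\int_0^t\lambda_u\,d\la M\ra_u,\qquad K_t=\int_0^t\lambda_u^2\,d\la M\ra_u .
$$
The hedger observes a smaller filtration $\cG$, to which $S$ need not be adapted. Both filtrations satisfy the usual conditions, and $\cG_0$ is trivial. We write $\wh M$ for the $\cG$-optional projection of $M$ and put
$$
\wh S=S_0+\wh M+\int\lambda\,d\la M\ra,\qquad \rho^2=\frac{d\la\wh M\ra}{d\la M\ra}.
$$
We use the following conditions, of which the first three come from Mania, Tevzadze and Toronjadze \cite{MTT}:

A) the processes $\lambda$ and $\la M\ra$ are $\cG$-predictable;

B) $\cG$-martingales remain local martingales in $\mathcal F$;

C) every $\cG$-local martingale is continuous;

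D) $K_T$ is bounded, and $\rho^2\le1-\varepsilon$ for some $\varepsilon>0$.

In \cite{MTT} the mean-variance hedging problem is reduced to a martingale equation $Y+AY=\wt H$ in $L^2(\cG_T)$, where $\wt H$ is built from the claim and
\begin{equation}\label{A}
AY=\int_0^T\frac{\lambda_tY_t+\rho_t^2\psi_t}{1-\rho_t^2}\,d\wh S_t .
\end{equation}
Here $Y_t=E(Y|\cG_t)=Y_0+\int_0^t\psi\,d\wh M+m_t$ is the Galtchouk--Kunita--Watanabe (GKW) decomposition.

That equation uses the resolvent of $A$ at one point. Other points appear when more assets are traded. Let $S^1,S^2,\dots$ be prices with the same $\lambda$, $\la M\ra$ and $\wh M$, whose unobserved parts $M^i-\wh M$ are pairwise strongly orthogonal. Put
\begin{equation}\label{v}
v_N=\min E\Big(1-\sum_{i=1}^N\int_0^T\pi^i_t\,dS^i_t\Big)^2,
\end{equation}
where the $\pi^i$ are $\cG$-predictable and $E\int_0^T(\pi^i)^2d\la M\ra<\infty$. Equivalently, $(1/v_N-1)^{1/2}$ is the best Sharpe ratio attainable with $N$ assets. We shall see that $v_N=(1,(I+NA)^{-1}1)$. Our question is the inverse one: \emph{do the numbers $v_1,v_2,\dots$ determine the market?}

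With arbitrary random coefficients they do not (Remark 5.1). We therefore add the condition

E) $K_T=K>0$ is non-random, and $d\la M\ra dP$-a.e. $\lambda_t\ne0$ and $\rho_t^2=r(K_t)$, for a Borel function $r:[0,K]\to[0,1)$ with $\sup r<1$.

\noindent This covers diffusion markets with deterministic coefficients and nonzero drift. We call $(K,r)$ the \emph{profile} of the market, identifying functions that agree a.e. A profile is \emph{regular} if $\inf r>0$. It is \emph{identifiable} if no other profile, regular or not, gives the same sequence $(v_N)$.

The direct problem has been studied by many authors. Schweizer \cite{Sch} treated martingale prices, and Pham \cite{Ph} observed prices with a hidden drift. Backward equations for unobserved prices were derived in \cite{MTT2}, and deterministic strategies were studied in \cite{SZS}. In \cite{MTT}, $v_1$ is computed for constant $\rho$ and a deterministic price of risk. We know of no work on the inverse problem. Under full information, or with no information, it is hopeless: the errors are then unchanged when the values of $r$ are rearranged in time (Section 5). Under restricted information they can retain the order.

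Let $\HH$ be the upper half-plane and let $\mu$ be the spectral measure of $A$ at the vector $1$. Put
$$
F(z)=\Big(\int\frac{\mu(dx)}{z-x}\Big)^{-1},\qquad \zeta=\operatorname{artanh}\sqrt r,\qquad
[\zeta]=\lim_{\delta\to0}\ \sup_{0<|k-l|\le\delta}\frac{|\zeta(k)-\zeta(l)|}{|k-l|^{1/2}} .
$$
Thus $\zeta$ is the Fisher transform of the correlation, in the clock of the tradeoff. A \emph{slit} is a simple arc which starts on $\RR$ and otherwise lies in $\HH$, with its starting point removed.

\medskip
{\bf Theorem.} {\it Assume A)--E), with a regular profile.

1) The function $F$ is univalent, and the spectrum of $A$ equals $\supp\mu$. If $\HH\setminus F(\HH)$ is a slit, the profile is identifiable. The converse holds when $F$ extends continuously from $\HH$ to $\RR$.

2) The profile is identifiable if $[\zeta]<\sqrt2$. There is a profile with $[\zeta]=\sqrt2$ that is not identifiable. A piecewise continuous profile with a jump is never identifiable.

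3) Let $\mathsf B$ be a Brownian motion and $\zeta_0>0$. For almost every path for which $\zeta=\zeta_0+\sigma\mathsf B$ stays positive on $[0,K]$, the resulting profile is identifiable if and only if $\sigma^2\le1/2$.

4) Fix $L\ge4$ and consider the $L$-Lipschitz profiles with $1/L\le K\le L$ and $1/L\le r\le1-1/L$. For $n\ge2$, the largest uniform distance between two of them with the same $v_1,\dots,v_n$ lies between $c/n$ and $C(\log n)^{5/3}/n$, where $c,C>0$ depend only on $L$.}

\medskip
The proof rests on the fact that the Riccati equation of problem (\ref{v}), taken for all $N$ at once, is a Loewner equation. Operators whose spectral measures obey that equation are known in quantum probability, from work of Muraki \cite{Mu}, Belton \cite{Be}, Jekel \cite{Je} and Franz, Hasebe and Schlei\ss inger \cite{FHS}; see also Bauer \cite{Ba}. In a Brownian filtration with deterministic coefficients $A$ is an operator of this kind, so the first assertion of Theorem 3.1 is a counterpart of their results. The constants in 2) and 3) come from the theorems of Lind \cite{Li} and Rohde and Schramm \cite{RS}. Continuity of the correspondence between slits and driving functions was studied in \cite{LMR,Wo}. We are not aware of an earlier nearly sharp rate for recovering a driving function from finitely many values of the conformal map, which is what 4) provides.

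Section 2 collects auxiliary facts. In Section 3 we compute $F$ and the spectrum of $A$, and in Section 4 we treat the inverse problem. Section 5 deals with a diffusion model and gives, as a by-product, best constants in a classical norm inequality for stochastic integrals. The upper bound in 4) is proved in the Appendix.

\section{Definitions and auxiliary facts}

Let $\Pi$ be the Hilbert space of $\cG$-predictable processes with norm $\|\pi\|^2=E\int_0^T\pi^2(1-\rho^2)d\la M\ra$. By D), $J\pi=\int_0^T\pi\,d\wh S$ is a bounded operator from $\Pi$ to $L^2(\cG_T)$. Since
$$
E(Y\,J\pi)=E\int_0^T\pi_t(\lambda_tY_t+\rho_t^2\psi_t)\,d\la M\ra_t,
$$
we have $A=JJ^*$. Hence $A$ is bounded, self-adjoint and non-negative.

\begin{prop}\label{p21}
Under A)--D),
$$
v_N=\int\frac{\mu(dx)}{1+Nx}=-\frac1{NF(-1/N)},
$$
and the sequence $(v_N)$ determines $\mu$.
\end{prop}

{\it Proof.} By \cite[Section 2]{MTT}, $E(\int_0^T\pi\,dM^i|\cG_T)=J\pi-\int_0^T\pi\lambda\,d\la M\ra=\int_0^T\pi\,d\wh M$. So the variables $\int_0^T\pi^i\,d(M^i-\wh M)$ are orthogonal to $L^2(\cG_T)$ and have second moments $\|\pi^i\|^2$. They are also mutually orthogonal. With $\pi=\sum\pi^i$, the criterion in (\ref{v}) equals $E(1-J\pi)^2+\sum\|\pi^i\|^2$. For given $\pi$ it is least at $\pi^i=\pi/N$.

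The minimizer of $E(1-J\pi)^2+\|\pi\|^2/N$ is $\pi=NJ^*Y$, where $Y+NAY=1$, and the minimum is $(1,Y)$. This proves the formula. Finally, $\int(1+zx)^{-1}\mu(dx)$ is bounded and holomorphic for $\re z>0$, and the positive integers violate the Blaschke condition there.\qed

\medskip
A \emph{hull} is a bounded, relatively closed set $B\subset\HH$ such that $\HH\setminus B$ is a simply connected domain. We write $g_B:\HH\setminus B\to\HH$ for the conformal map with $g_B(z)=z+\hcap B/z+O(z^{-2})$ at infinity. The capacity $\hcap$ is strictly monotone and subadditive, and equals $R^2$ for a half-disc of radius $R$. Also, $g_B(z)-z$ is bounded uniformly over the hulls contained in a fixed disc. A hull contained in a slit is an initial segment of it.

A bounded measurable \emph{driving function} $U$ generates increasing hulls $B_\tau$, with $\hcap B_\tau=2\tau$, whose maps $g_\tau=g_{B_\tau}$ solve
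\begin{equation}\label{loew}
\partial_\tau g_\tau(z)=\frac2{g_\tau(z)-U_\tau},\qquad g_0(z)=z .
\end{equation}
For these facts see \cite[Chapters 3, 4]{La}. We shall also use the following.

(L1) Every slit is generated by a continuous $U$, and then $g_\tau$ sends the tip of $B_\tau$ to $U_\tau$. For any right-continuous $U$, the sets $g_\tau(B_{\tau+h}\setminus B_\tau)$ shrink to $U_\tau$ as $h\downarrow0$ \cite[Section 4.1]{La}.

(L2) If $[U]<4$, the hulls are slits \cite{Li}. The function $4\sqrt{1-\tau}$, $\tau\le1$, generates a curve which returns to $\RR$ at time $1$ and encloses a domain \cite{KNK,LMR}.

(L3) For $U=\sqrt\kappa\,\mathsf B$ the hulls are a.s. generated by a curve. If $\kappa\le4$ they are slits, and if $\kappa>4$ none of them, for $\tau>0$, is a slit \cite{RS,LSW}.

(L4) Let $U$ be continuous, and let its hulls lie in a disc centred on $\RR$. Let $h$ be conformal in a larger concentric disc, and real and increasing on $\RR$. Then the hulls $h(B_\tau)$, reparametrized, have a continuous driving function starting at $h(U_0)$ \cite[Section 4.6.1]{La}.

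(L5) The map $g_B^{-1}$ extends continuously to $\RR$ if and only if $B\cup\{\im z\le0\}$ is locally connected \cite[Theorem 2.1]{Po}. This set is then arcwise connected and locally arcwise connected. The condition holds for hulls generated by a curve.

\section{The martingale equation and the Loewner equation}

From now on A)--E) hold. Put $a=r/(1-r)$ and consider the equation
\begin{equation}\label{ode}
\frac{dy}{dk}=\frac{(1+a)\,y}{y-a}=1+a+\frac{a(1+a)}{y-a},\qquad 0\le k\le K .
\end{equation}
For $k\le l$, let $\Phi_{k,l}(z)$ be the value at $k$ of the solution with $y(l)=z$. As $k$ decreases, negative solutions move to the left and $|\im y|$ does not decrease, because
\begin{equation}\label{im}
\frac d{dk}\log|\im y|=-\frac{a(1+a)}{|y-a|^2}.
\end{equation}
Thus $\Phi_{k,l}$ is a univalent self-map of $\CC_*=\CC\setminus[0,\infty)$ which takes $\HH$ into $\HH$. The right side of (\ref{ode}) is bounded for large $|y|$, so $\Phi_{k,l}(z)-z$ is uniformly bounded.

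Put $f_k=\Phi_{0,k}$ and $\Gamma_k=\HH\setminus f_k(\HH)$. The $\Gamma_k$ are increasing hulls, and we write $\Gamma=\Gamma_K$. At infinity
\begin{equation}\label{exp}
\begin{gathered}
f_k(z)=z-b(k)-2\tau(k)/z+O(z^{-2}),\\
b(k)=\int_0^k(1+a)\,dl,\qquad \tau(k)=\frac12\int_0^ka(1+a)\,dl .
\end{gathered}
\end{equation}

Suppose that the profile is regular. Then $\tau$ is bi-Lipschitz, and (\ref{ode}) shows that $g_{\tau(k)}=f_k^{-1}-b(k)$ solves (\ref{loew}) with
\begin{equation}\label{U}
U_{\tau(k)}=a(k)-b(k).
\end{equation}
Moreover, the solution $y=0$ stays away from $a$. Hence $f_k$ extends conformally across $(-\infty,0]$ and maps this ray onto itself, and $\overline\Gamma$ does not meet the ray.

\begin{lem}\label{fact}
Let $x\ne0$ be real. Suppose that (\ref{ode}) has a solution on $[0,K]$ with $y(K)=x$ and $\operatorname{ess\,inf}|y-a|>0$. Then $x-A$ is invertible and $(1,(x-A)^{-1}1)=1/y(0)$.
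\end{lem}

{\it Proof.} The function $y$ solves a linear equation with a bounded coefficient, so it does not vanish. Write $y_t=y(K_t)$, $a_t=a(K_t)$ and $\beta_t=(1+a_t)\lambda_t/(y_t-a_t)$. For $Y\in L^2(\cG_T)$, the relation $A=JJ^*$ and It\^o's formula for $y_tY_t^2$ give
\begin{align*}
(Y,AY)&=E\int_0^T(1+a_t)(\lambda_tY_t+\rho_t^2\psi_t)^2d\la M\ra_t,\\
xEY^2&=y(0)Y_0^2+E\int_0^T\Big(\frac{(1+a_t)y_t}{y_t-a_t}\lambda_t^2Y_t^2+y_t\rho_t^2\psi_t^2\Big)d\la M\ra_t+E\int_0^Ty_t\,d\la m\ra_t .
\end{align*}
Subtracting and using $(1+a_t)\rho_t^2=a_t$, we get
$$
(Y,(x-A)Y)=y(0)Y_0^2+E\int_0^T(y_t-a_t)(\psi_t-\beta_tY_t)^2d\la\wh M\ra_t+E\int_0^Ty_t\,d\la m\ra_t .
$$
Therefore
$$
x-A=(I-W)^*\Lambda(I-W).
$$
Here $WY=\int_0^T\beta_tY_t\,d\wh M_t$, and $\Lambda$ multiplies $Y_0$, $\psi_t$ and $dm_t$ by $y(0)$, $y_t-a_t$ and $y_t$ respectively. The operator $\Lambda$ is invertible.

Let $T_k=\inf\{t:K_t>k\}\wedge T$. Since $\beta^2d\la\wh M\ra\le C\,dK$, we have $E(WY)_{T_k}^2\le C\int_0^kEY_{T_l}^2dl$. Hence $\|W^j\|^2\le(CK)^j/j!$, and $I-W$ is invertible. The formula follows from $W^*1=0$ and $\Lambda1=y(0)$.\qed

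\begin{thr}\label{t31}
For every profile $F=f_K$; in particular, $F$ is univalent in $\CC_*$. For a regular profile $\spec A=\supp\mu$, and a point $x\neq0$ lies outside the spectrum exactly when it satisfies the hypothesis of Lemma \ref{fact}.
\end{thr}

{\it Proof.} Lemma \ref{fact} applies to every $x<0$. So $F=f_K$ on the negative axis, and hence in $\CC_*$.

Let the profile be regular. Then $F$ is holomorphic at $0$ with $F(0)=0$, so $\mu$ has an atom at $0$. Since $\supp\mu\subset\spec A$, it remains to verify the hypothesis of the lemma for real $x\notin\supp\mu$.

Near such a point $F$ is meromorphic and bounded. It is therefore holomorphic in a disc $|z-x|<2\delta$ and real on its diameter. Put $\Phi_k=\Phi_{k,K}$. By (\ref{im}),
$$
\im z\le\im\Phi_k(z)\le\im F(z),\qquad z\in\HH .
$$
So each $\Phi_k$ extends to the disc by reflection, with $\Phi_k'\ge1$ on the diameter. Integrating (\ref{im}) and applying Fatou's lemma, we obtain
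$$
\int_0^K\frac{a(1+a)}{(\Phi_k(u)-a(k))^2}\,dk\le\log F'(u),\qquad u\in[x-\delta,x+\delta].
$$
Now integrate in $u$. For a.e. $k$ the function $(\Phi_k(u)-a(k))^{-2}$ is integrable in $u$, so $\Phi_k-a(k)$ has no zero in $[x-\delta,x+\delta]$. As $\Phi_k'\ge1$, this gives $|\Phi_k(x)-a(k)|\ge\delta$.

The $\Phi_k$ are uniformly bounded in the disc, so $\Phi_k(x+i\epsilon)\to\Phi_k(x)$ uniformly in $k$. Hence $y(k)=\Phi_k(x)$ solves (\ref{ode}).\qed

\medskip
{\bf Remark 3.1.} For a continuous regular profile, comparison of solutions of (\ref{ode}) shows that $\spec A$ consists of $0$ and a compact interval in $(0,\infty)$ containing $a(K)$. A discrete analogue of the equality $\spec A=\supp\mu$ was proved by Crismale and Lu \cite{CL}.

\section{Recovery of the profile}

By Proposition \ref{p21} and Theorem \ref{t31}, two profiles have the same sequence $(v_N)$ if and only if they have the same $F$.

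\begin{lem}\label{norm}
Let $h_1,h_2$ be holomorphic in $\CC_*$ and map $\HH$ univalently onto the same subdomain of $\HH$. Suppose that each $h_j$ is real and increasing on $(-\infty,0)$, that $h_j(0-)=0$, and that $h_j(z)-z$ is bounded. Then $h_1=h_2$.
\end{lem}

{\it Proof.} The automorphism $h_2^{-1}\circ h_1$ of $\HH$ differs from $z$ by a bounded function. So $h_1(z)=h_2(z+c)$ with $c$ real, and by symmetry we may take $c\le0$. If $c<0$, letting $z\uparrow0$ gives $h_2(c)=0$, which is impossible.\qed

\medskip
In particular, two regular profiles with the same hull $\Gamma$ have the same $F$.

\begin{lem}\label{drive}
Let $U$ be bounded and right-continuous on $[0,\tau_*)$, and suppose that $\overline{B_{\tau_*}}$ does not meet $(-\infty,0]$. Then $U$ arises by (\ref{U}) from a regular profile.
\end{lem}

{\it Proof.} Choose $x>0$ such that $\overline{B_{\tau_*}}$ misses $(-\infty,x]$. Each $g_\tau$ extends conformally across this ray, with $g_\tau'\ge g_{\tau_*}'>0$ on it. By (L1), $U_\tau>g_\tau(x)$. So the bounded function $\alpha_\tau=U_\tau-g_\tau(0)$ is at least $g_{\tau_*}(x)-g_{\tau_*}(0)>0$. Define
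\begin{equation}\label{back}
k(\tau)=\int_0^\tau\frac{2\,ds}{\alpha_s(1+\alpha_s)},\qquad a(k(\tau))=\alpha_\tau .
\end{equation}
Then $b(k(\tau))=\int_0^\tau2\,ds/\alpha_s=-g_\tau(0)$, which gives (\ref{U}).\qed

\medskip
The next construction is adapted from Pommerenke \cite[Theorem 2]{Po66}.

\begin{lem}\label{real}
Let $B$ be a hull whose closure misses $(-\infty,0]$, with $B\cup\{\im z\le0\}$ arcwise connected. For every slit $\gamma\subset B$ there is a regular profile with $\Gamma=B$ and $\Gamma_k=\gamma$ for some $k$.
\end{lem}

{\it Proof.} Take a dense sequence $(z_j)$ in $B$ and put $B^0=\gamma$. If $z_j\in B^{j-1}$, put $B^j=B^{j-1}$. Otherwise follow an arc in $B$ from $z_j$ until it first meets $B^{j-1}\cup\RR$, and add this arc to $B^{j-1}$ to obtain $B^j$.

The image of the added arc under $g_{B^{j-1}}$ is a slit \cite[Proposition 2.14]{Po}. Concatenating the driving functions of these slits gives a right-continuous $U$ on $[0,\tau_*)$, where $2\tau_*=\lim\hcap B^j\le\hcap B$. It is bounded by (L1), since $g_\tau(z)-z$ is uniformly bounded. Its final hull contains every $z_j$ and has capacity at most $\hcap B$, so it equals $B$. Now apply Lemma \ref{drive}.\qed

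\begin{thr}\label{t41}
A regular profile whose hull $\Gamma$ is a slit is identifiable. Conversely, if a regular profile is identifiable and $F$ extends continuously to $\RR$, then $\Gamma$ is a slit.
\end{thr}

{\it Proof.} Let $\Gamma$ be a slit, and let $(\wt K,\wt r)$ be any profile with the same $F$. For $x<0$ we have $F(x)\le\wt f_l(x)\le x$, so $\wt f_l(0-)=0$. The hull $\wt\Gamma_l$ is an initial segment of $\Gamma$. The hulls $\Gamma_k$ exhaust these segments, because their capacities vary continuously. Thus $\wt\Gamma_l=\Gamma_{k(l)}$, and $\wt f_l=f_{k(l)}$ by Lemma \ref{norm}.

By (\ref{exp}), $\wt b(l)=b(k(l))$ and $\wt\tau(l)=\tau(k(l))$. The first equality shows that $k(\cdot)$ is bi-Lipschitz. Differentiating both, we get a.e.
$$
1+\wt a=k'\,(1+a\circ k),\qquad \wt a(1+\wt a)=k'\,(a\circ k)(1+a\circ k).
$$
Hence $\wt a=a\circ k$ and $k'=1$, and the two profiles coincide.

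Conversely, let the profile be identifiable and put $X=\Gamma\cup\{\im z\le0\}$. By (L5) and Lemmas \ref{real} and \ref{norm}, every slit in $\Gamma$ is one of the $\Gamma_k$. So these slits are nested, and each point of $\Gamma$ is the tip of exactly one of them. It suffices to show that one of them is the largest.

If not, take increasing slits $\gamma_j$ whose capacities tend to the supremum and whose tips $p_j$ converge to a point $p\in X$. Let $\gamma$ be the slit with tip $p$, or the empty set if $p$ is real. There is a point $q\notin\gamma$ which lies on $\gamma_j$ for all large $j$. By local arcwise connectedness, for large $j$ the points $p$ and $p_j$ are joined in $X$ by an arc avoiding $q$. The union of this arc and $\gamma$ contains a slit with tip $p_j$ which omits $q$. That slit must be $\gamma_j$, a contradiction.\qed

\medskip
{\bf Remark 4.1.} Uniqueness of the Loewner chain of a slit is classical. A nesting condition for unique embeddings in the radial case is given by Hotta and Schlei\ss inger \cite[Theorem 2.5]{HS}, who also describe the measures whose $F$ is a slit map.

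\begin{cor}
Assertions 2) and 3) of the main theorem hold.
\end{cor}

{\it Proof.} We have $a=\sinh^2\zeta$, so
\begin{equation}\label{fisher}
\frac{da}{d\zeta}=2\sqrt{a(1+a)},\qquad\frac{d\tau}{dk}=\frac{a(1+a)}2 .
\end{equation}
Since $b$ is Lipschitz, (\ref{U}) and uniform continuity give $[U]=2\sqrt2\,[\zeta]$ for every continuous regular profile. If $[\zeta]<\sqrt2$, then (L2) and Theorem \ref{t41} apply.

For sharpness take $U_\tau=c+4\sqrt{1-\tau}$, with $c$ so large that the hull lies in $\{\re z>1\}$. Lemma \ref{drive} gives a continuous regular profile with $[\zeta]=\sqrt2$. Its hull is generated by a curve and is not a slit. So the profile is not identifiable.

Next let $a$ jump from $a_-$ to $a_+$ at $k_0$. Since
$$
F=\Phi_{0,k_0-\delta}\circ\Phi_{k_0-\delta,k_0+\delta}\circ\Phi_{k_0+\delta,K},
$$
it is enough to obtain the middle factor from a second profile. The hull of this factor is $B_1\cup g_{B_1}^{-1}(B')$. Here $B_1$ and $B'$ have continuous driving functions and shrink to $a_-$ and $a_+$ as $\delta\to0$. For small $\delta$, (L4) shows that $B_2=g_{B_1}^{-1}(B')$ and $g_{B_2}(B_1)$ also have continuous driving functions. Their concatenation generates $B_1\cup B_2$ and starts near $a_+$ instead of $a_-$. Lemmas \ref{drive} and \ref{norm} give the required profile.

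Finally let $\zeta=\zeta_0+\sigma\mathsf B$, stopped at $K$ or on leaving $[1/j,j]$. By It\^o's formula and (\ref{fisher}), in the clock $\tau$ the process $U$ is $\sqrt8\,\sigma$ times a Brownian motion plus a bounded drift, up to a bounded stopping time. Continue it by an independent Brownian motion of the same variance. By Girsanov's theorem, (L3) holds for $U$ with $\kappa=8\sigma^2$. Apply (L5) and Theorem \ref{t41}, and let $j\to\infty$.\qed

\medskip
The same lemmas describe a class of sequences $(v_N)$ that can occur.

\begin{cor}
Let $\mu\ne\delta_0$ be a probability measure with compact support in $[0,\infty)$, having $0$ as an isolated point of the support. Suppose that its reciprocal Cauchy transform $F$ extends continuously from $\HH$ to $\RR$. Then $\mu$ is the spectral measure of a market satisfying A)--E) if and only if $F$ is univalent in $\HH$.
\end{cor}

{\it Proof.} Necessity is Theorem \ref{t31}. Conversely, $F$ is conformal near $\infty$ and near $(-\infty,0]$, and maps this ray onto itself. So $\HH\setminus F(\HH)$ is a hull whose closure misses the ray. It is non-empty since $\mu\ne\delta_0$. Apply (L5) and Lemmas \ref{real} and \ref{norm}. Every profile is realized by a market, as shown in Section 5.\qed

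\medskip
We turn to finitely many data. Let $\mathcal R_L$ be the class of profiles in assertion 4), and put
$$
e_n=\sup\Big(|K-\wt K|+\max_{k\le K\wedge\wt K}|r(k)-\wt r(k)|\Big),
$$
the supremum being over pairs in $\mathcal R_L$ with $v_N=\wt v_N$ for $N\le n$.

\begin{thr}\label{t42}
For $L\ge4$ there is $C=C(L)$ such that
$$
\frac1{2(n+1)}\le e_n\le C\,\frac{(\log n)^{5/3}}n,\qquad n\ge2 .
$$
\end{thr}

{\it Proof of the lower bound.} Divide $[0,1]$ into $n+1$ equal intervals, and let $\chi_0,\dots,\chi_n$ be the tent functions of height one on them. For $u\in\RR^{n+1}$ with $\max|u_j|=1$, take $K=1$ and
$$
r_u=\frac12+\frac1{4(n+1)}\sum_ju_j\chi_j .
$$
These profiles lie in $\mathcal R_L$, and $(v_1,\dots,v_n)$ depends continuously on $u$ by (\ref{ode}). By the Borsuk--Ulam theorem it takes the same value at some $u$ and $-u$. The distance between $r_u$ and $r_{-u}$ is $1/(2(n+1))$.\qed

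\medskip
The upper bound is proved in Appendix A.

\section{Diffusion model with a common factor}

Let $w,w^1,w^2,\dots$ be independent Brownian motions, let $\cG$ be generated by $w$, and let
$$
dS^i_t=\theta_t\,dt+\rho_t\,dw_t+\sqrt{1-\rho_t^2}\,dw^i_t .
$$
Then $\la M\ra_t=t$, $\lambda=\theta$ and $\wh M=\int\rho\,dw$. Condition E) holds if $\theta$ and $\rho$ are deterministic, $\theta\ne0$, $\int_0^T\theta^2dt<\infty$ and $\sup\rho^2<1$. The choice $\theta^2=K/T$, $\rho_t^2=r(Kt/T)$ realizes any given profile.

For deterministic coefficients, the tradeoff of the first $N$ assets is
$$
I_N=\int_0^K\frac{N\,dk}{1+(N-1)r(k)} .
$$
If all prices are observed, the minimal error is $e^{-I_N}$, by the classical solution for a deterministic tradeoff \cite{Sch2}. If only deterministic strategies are allowed, it is $1/(1+I_N)$, by the Cauchy--Schwarz inequality. Both are invariant under rearrangements of $r$, in contrast with the main theorem.

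\medskip
{\bf Remark 5.1.} Condition E) cannot simply be dropped. Let $\xi\ge0$ be bounded and $\cG_{T/2}$-measurable. Take $\rho=0$, with $\theta=0$ on $[0,T/2]$ and $\theta^2=2\xi/T$ afterwards. Then $A^j1=\xi^j$, so $\mu$ is the law of $\xi$. Thus every sequence $(v_N)$ arising under A)--D) is also produced by a market with zero correlation.

\medskip
{\bf Example.} Let $r\in(0,1)$ be constant and put $\phi(u)=u-1-\log u$. Equation (\ref{ode}) becomes $\frac d{dk}\phi(y/a)=1/r$. Theorem \ref{t31} gives
\begin{equation}\label{poi}
F(z)e^{-F(z)/a}=e^{K/r}ze^{-z/a},\qquad \spec A=\{0\}\cup\{x>0:\phi(x/a)\le K/r\}.
\end{equation}
At $z=-1$ this is the equation for $v_1$ found in \cite{MTT}. The measure $\mu$ is Muraki's monotone Poisson law \cite{Mu} with parameter $K/r$, dilated by $a$.

\medskip
The edges of this spectrum give the best constants in the norm equivalence for a bounded tradeoff, which goes back to \cite{MS}.

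\begin{prop}
Let $c_-<1<c_+$ be the roots of $\phi(u)=K$. Let $S$ be any continuous semimartingale satisfying the structure condition with $K_T\le K$, and let $\pi$ be predictable with $E\int_0^T\pi^2d\la M\ra<\infty$. Then
$$
c_-E\int_0^T\pi^2d\la M\ra\le E\Big(\int_0^T\pi\,dS\Big)^2\le c_+E\int_0^T\pi^2d\la M\ra .
$$
Both constants are best possible.
\end{prop}

{\it Proof.} Let $x>0$ and $\phi(x)>K$. The equation $V'=V^2/(V-x)$, $V(K)=1$, is solved on $[0,K]$ by $\phi(x/V(k))=\phi(x)-K+k$. Here $x<V\le1$ if $x<1$, and $1\le V<x$ if $x>1$. With $X=\int\pi\,dS$ and $V_t=V(K_t)$, It\^o's formula gives
$$
E\,V_TX_T^2-xE\int_0^T\pi^2d\la M\ra=E\int_0^T(V_t-x)\Big(\pi_t+\frac{\lambda_tV_tX_t}{V_t-x}\Big)^2d\la M\ra_t .
$$
The inequalities follow as $x\uparrow c_-$ and $x\downarrow c_+$.

For sharpness take the example with $r=1/2$ and total tradeoff $K/2$. Then $\wh S$ has tradeoff $K$ and $\|\pi\|^2=E\int_0^T\pi^2d\la\wh M\ra$. By (\ref{poi}), $c_\pm$ belong to the spectrum of $JJ^*$, and hence to that of $J^*J$.\qed

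\appendix
\section{Appendix}

{\it Proof of the upper bound in Theorem \ref{t42}.}

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $L$. We may assume that $n$ is large. For a profile in $\mathcal R_L$ the driving function $U$ is $C$-Lipschitz on $[0,\tau_*]$, with $|U|\le C$ and $c\le\tau_*\le C$. We write $t$ for the time in (\ref{loew}) and $\gamma(0,t]$ for the hulls, which are slits by (L2). A tilde marks the objects of the second profile.

We first need a regularity estimate, of the type established by Wong \cite{Wo}.

\begin{lem}\label{reg}
Put $Q_t(z)=(g_t^{-1}(z)-U_0)^2$. For $z\in\HH$ with $|z|\le C$ and $t\le\tau_*$,
$$
c|z-U_t|\le|Q_t'(z)|\le C|z-U_t|,\qquad |Q_t''(z)|\le C(\im z)^{-1/2}.
$$
\end{lem}

{\it Proof.} Let $Z_s=g_{t-s}(g_t^{-1}(z))-U_{t-s}$ for $0\le s\le t$. Then $Z_0=z-U_t$ and $Z_t^2=Q_t(z)$. Also $\partial_sZ=-2/Z+u$, where $u$ does not depend on $z$ and $|u|\le C_0$. With a prime denoting $\partial_z$, we find $\partial_s\log(ZZ')=u/Z$, that is,
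\begin{equation}\label{ZZ}
Z_sZ_s'=Z_0\exp\int_0^s\frac{u_p}{Z_p}\,dp .
\end{equation}

Put $\varrho_0=1/C_0$. Where $|Z|<\varrho_0$, the derivative $\partial_sZ^2=-4+2uZ$ has real part at most $-2$ and modulus at most $6$. So each component of $\{s:|Z_s|<\varrho_0\}$ spends time at most $\varrho^2$ in $\{|Z|\le\varrho\}$. Each component which reaches $\{|Z|\le\varrho_0/2\}$, except possibly the first, has length at least $\varrho_0^2/8$. Hence the total time spent in $\{|Z|\le\varrho\}$ is at most $C\varrho^2$, for every $\varrho>0$. Consequently
$$
\int_0^t\frac{ds}{|Z_s|}\le C,\qquad\int_0^t\frac{ds}{|Z_s|^3}\le\frac C{\min_s|Z_s|}.
$$
By (\ref{ZZ}), $c|Z_0|\le|Z_sZ_s'|\le C|Z_0|$, which gives the bounds on $Q_t'$.

The Schwarz--Pick inequality gives $|Z_s'|\le|Z_s|/\im z$, so $|Z_s|^2\ge c|Z_0|\im z$. Differentiating (\ref{ZZ}) in $z$, we obtain
$$
|Q_t''|\le C+C|Z_0|^2\int_0^t|Z_s|^{-3}ds\le C+C|Z_0|^{3/2}(\im z)^{-1/2}.\eqno\qed
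$$

\medskip
{\it Step 1. The maps $F$ and $\wt F$ are close above height $\delta$.} There is a fixed interval $I\subset(0,\infty)$ such that real solutions of (\ref{ode}) with terminal value outside $I$ stay away from $a$. Thus $F-\wt F$ is holomorphic and bounded by $C$ on the complement of $I$ in the Riemann sphere. It vanishes at $-1/N$ for $N\le n$.

Fix $R$ with $I\subset(0,R-2)$. By Harnack's inequality, the Green function of this complement with pole in $[-1,0]$ is at least $c\im z$ for $z\in\HH$, $|z|\le R$. The maximum principle then gives $|F-\wt F|\le Ce^{-cn\im z}$ for such $z$. Choosing $\delta=C_1\log n/n$ with $C_1$ large, we get
\begin{equation}\label{close}
|F(z)-\wt F(z)|\le C\delta^5\qquad(\im z\ge\delta/2,\ |z|\le R).
\end{equation}

{\it Step 2. The slits are close.} Put $h=F-U_0$, $Q=h^2$ and $d=U_0-\wt U_0$. Since $Q(z)=Q_{\tau_*}(z-b(K))$, Lemma \ref{reg} shows that $|Q'(z)|$ is comparable with $|z-a(K)|$ and that $|Q''|\le C(\im z)^{-1/2}$. By the Schwarz--Pick inequality, $|h'|^2\le|hh'|/\im z\le C/\im z$. Consider
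$$
\Delta=(\wt F-\wt U_0)^2-(F-\wt U_0)^2=\wt Q-Q-2dh-d^2 .
$$
By (\ref{close}) and Cauchy's estimates, $\Delta$, $\Delta'$ and $\Delta''$ are $O(\delta^3)$ at the points $\xi+i\delta$, $\xi\in I$.

Let $x_0\in I$ be the left preimage under $F$ of the base $U_0$ of the slit. The interval $[x_0,a(K)]$ is mapped onto the whole slit, whose capacity is at least $c$. As $Q$ is Lipschitz and $Q(x_0)=0$, we get $a(K)-x_0\ge c$. At $x_0+i\delta$ we therefore have $|Q|\le C\delta$ and $|Q'|\ge c$. The identity $4h^3h''=2QQ''-Q'^2$ gives $|h''|\ge c\delta^{-3/2}$ there. But $2dh''=\wt Q''-Q''-\Delta''=O(\delta^{-1/2})$, so $|d|\le C\delta$.

It follows that $(\wt Q-Q)'=\Delta'+2dh'$ is $O(\sqrt\delta)$ at $\xi+i\delta$. By the bound on the second derivatives, the same holds at $\xi+is$ for $0<s\le\delta$. Thus $|\Delta'(\xi+is)|\le C\sqrt\delta+C\delta/\sqrt s$. Integration in $s$ gives $|\Delta(\xi)|\le C\epsilon$, where $\epsilon=\delta^{3/2}$. Exchanging the two profiles, we also have
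\begin{equation}\label{sq}
|(\wt F(\xi)-U_0)^2-(F(\xi)-U_0)^2|\le C\epsilon,\qquad\xi\in I .
\end{equation}

{\it Step 3. The intermediate maps are close.} For real $x$ define $t$ and $\wt t$ by
$$
F((-\infty,x])\cap\HH=\gamma(0,t],\qquad\wt F((-\infty,x])\cap\HH=\wt\gamma(0,\wt t\,].
$$
As $x$ varies, $t$ takes every value in $[0,\tau_*]$. Let $w=\wt F(\xi)$, $\xi\le x$, be a point of $\wt\gamma(0,\wt t\,]\setminus\gamma(0,t]$, and put $\omega=g_t(w)$. The function $Q_t$ is univalent in $\HH$ and omits the value $(F(\xi)-U_0)^2$. Koebe's one-quarter theorem, Lemma \ref{reg} and (\ref{sq}) give
$$
|\omega-U_t|\,\im\omega\le C\epsilon .
$$
As $\omega$ is bounded, it lies in one of the rectangles
$$
\{|\re\omega-U_t|\le2^j\sqrt\epsilon,\ \ 0<\im\omega\le C2^{-j}\sqrt\epsilon\},\qquad0\le j\le C\log(1/\epsilon).
$$
The $j$-th rectangle is covered by $O(4^j)$ half-discs of radius $O(2^{-j}\sqrt\epsilon)$, so its capacity is $O(\epsilon)$. The union of the rectangles is therefore a hull of capacity $O(\eta)$, where $\eta=\epsilon\log(1/\epsilon)$.

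Let $\Gamma^*$ be the smallest hull containing $\gamma(0,t]$ and $\wt\gamma(0,\wt t\,]$. We have shown that $g_{\Gamma^*}=g_B\circ g_t$ with $\hcap B\le C\eta$. By symmetry, $g_{\Gamma^*}=g_{\wt B}\circ\wt g_{\wt t}$ with $\hcap\wt B\le C\eta$. Capacities add under composition, so $|t-\wt t\,|\le C\eta$. Taking $x$ large gives $|\tau_*-\wt\tau_*|\le C\eta$.

For any hull $B'$ of capacity $\varkappa$, the Nevanlinna representation gives $|g_{B'}^{-1}(\omega)-\omega|\le\varkappa/\im\omega$. By Rouch\'e's theorem, if $\im\omega\ge4\sqrt\varkappa$, then $g_{B'}(\omega)$ is defined and lies within $2\varkappa/\im\omega$ of $\omega$. For $t\le\tau_*\wedge\wt\tau_*$, the map
$$
\wt g_t\circ g_t^{-1}=(\wt g_t\circ\wt g_{\wt t}^{-1})\circ g_{\wt B}^{-1}\circ g_B
$$
is a composition of three maps of the form $g_{B'}^{\pm1}$ with $\varkappa\le C\eta$. Hence
\begin{equation}\label{gg}
|\wt g_t(w)-g_t(w)|\le\frac{C\eta}{\im g_t(w)}\qquad\text{whenever }\im g_t(w)\ge C\sqrt\eta .
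\end{equation}

{\it Step 4. The driving functions are close.} Put $\ell=\eta^{2/3}$ and $\omega=10i\sqrt\ell$. Take $t\ge0$ with $t+\ell\le\tau_*\wedge\wt\tau_*$, and choose $w$ with $g_t(w)=U_t+\omega$. For $t\le s\le t+\ell$ put $Z_s=g_s(w)-U_s$ and $\wt Z_s=\wt g_s(w)-\wt U_s$.

By (\ref{loew}), $(\im Z_s)^2\ge96\ell$, and so $|Z_s-\omega|\le\sqrt\ell$ for large $n$. By (\ref{gg}), $\wt g_s(w)-g_s(w)=O(\ell)$. With $e=U_t-\wt U_t$ we thus have $\wt Z_s=Z_s+e+O(\ell)$, and in particular $|\wt Z_s-(\omega+e)|\le2\sqrt\ell$. Subtracting the two Loewner equations and integrating, we obtain
$$
O(\ell)=\int_t^{t+\ell}\frac{2(Z_s-\wt Z_s)}{Z_s\wt Z_s}\,ds=-2e\int_t^{t+\ell}\frac{ds}{Z_s\wt Z_s}+O(\ell).
$$
The ratios $Z_s/\omega$ and $\wt Z_s/(\omega+e)$ lie within $1/10$ and $1/5$ of $1$. Hence the real part of $\omega(\omega+e)/(Z_s\wt Z_s)$ is at least $1/2$. It follows that
$$
|e|\le C|\omega|\,|\omega+e|\le C\sqrt\ell\,(\sqrt\ell+|e|),
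$$
and so $|e|\le C\ell$. By the Lipschitz property, $|U-\wt U|\le C\ell$ on all of $[0,\tau_*\wedge\wt\tau_*]$.

{\it Step 5. The profiles are close.} The function $\alpha$ in (\ref{back}) satisfies $\alpha_t=U_t+\int_0^t2\,ds/\alpha_s$ and $c\le\alpha\le C$. Gronwall's lemma gives $|\alpha-\wt\alpha|\le C\ell$. Then (\ref{back}) gives $|k(t)-\wt k(t)|\le C\ell$, and also $|K-\wt K|\le C\ell$, because $|\tau_*-\wt\tau_*|\le C\eta$. Since the profiles are Lipschitz, $|r-\wt r|\le C\ell$ on their common interval. Finally,
$$
\ell=\delta\,\big(\log(1/\epsilon)\big)^{2/3}\le C\,\frac{(\log n)^{5/3}}n .\eqno\qed
$$

\end{document}
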